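# Sharp rounding error bounds for the Kahan compensated Euler-Maruyama scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy Kahan compensated summation recovers in the Euler-Maruyama scheme for scalar autonomous equations. We use binary round to nearest arithmetic with unit roundoff $\varrho=2^{-p}$ and no underflow or overflow. There are $N=2^l$ steps, with $1\ll N\ll\varrho^{-2}$, driven by real valued random variables with a regular symmetric density. No statistical model of the rounding errors is assumed.

Suppose the coefficients are Lipschitz, and are $C^2$ near the initial value, where the diffusion and the slope of the drift are non zero. Then the standard deviation of the rounding error is at least of order $\varrho+N\varrho^2$. With Gaussian or nearly Gaussian variables, the nested multilevel Monte Carlo correction then gives no variance reduction on any level from $4p/3+O(1)$ to $2p-O(1)$, and the factor $4/3$ is sharp.

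For smooth uniformly elliptic equations whose drift has critical points of order at most $k$ and does not flatten at infinity, the error is $O(\varrho+(\varrho\sqrt N)^{1+1/k})$. This is attained by every such equation when $k=1$, and by explicit examples for every even $k$. An example with constant drift attains $\varrho\sqrt N$.

**Keywords:** rounding error, floating point, Kahan compensated summation, the Euler-Maruyama scheme, approximate random variables, multilevel Monte Carlo, lower bounds, and local time.

**MSC subject classification:** 65G50, 65C30, 65C05, 60H35, and 60J55.

## 1 Introduction

Compensated summation [10] is the usual remedy when a long sequence of small increments must be accumulated in low precision. It retains the digits lost when an increment is added to the running total, but it cannot restore digits lost while the increment was being formed. In the Euler-Maruyama scheme with step $\delta=1/N$, each increment is itself the sum of two very unequal numbers: a drift term of size $\delta$ and a diffusion term of size $\sqrt\delta$.

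For the uncompensated scheme, Arciniega and Allen [1] obtained a root mean square error of $O(\varrho\sqrt N)$ from a zero mean model, and Omland [12] proved the worst case bound $O(\varrho N)$. Giles and Sheridan-Methven [6] added to the zero mean model a possibly biased error from the sum of the drift and diffusion terms, and proposed using Kahan compensation. They pointed out that this second error is left uncompensated. They therefore anticipated errors of order $\varrho$ for small $N$ and $N\varrho^2$ for very large $N$, and left open whether a regime of order $\varrho\sqrt N$ lies between [6, section 2.3]. In their half precision experiments, compensation roughly doubled the number of useful levels in nested multilevel Monte Carlo.

Later work does not settle this question. Haas and Giles [8] optimise fixed point word lengths using models with independent or perfectly correlated errors. Hallman and Ipsen [9] give deterministic bounds for compensated summation, whose leading term here is of order $\varrho\sqrt N$. They also give probabilistic bounds for mean independent errors, an assumption which here would predict an error of order $\varrho$. Systematic errors under round to nearest have been studied for deterministic time stepping [2, 3], but we know of no earlier lower bound for the compensated Euler-Maruyama scheme.

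We show that the answer depends on the shape of the drift. Adding the drift term to the diffusion term rounds the drift coefficient to a random grid with spacing of order
$$h:=\varrho\sqrt N .$$
The scheme thus sees the true drift plus a rapidly oscillating sawtooth. The diffusion averages this out, and does so least effectively where the drift is flat. For $\mathrm dX=a(X)\,\mathrm dt+b(X)\,\mathrm dW$ started at $x_0$, with $N$ large, $h$ small, and the conventions of section 2.1, we prove the following.

| Coefficients | Root mean square rounding error | Theorem |
|---|---|---|
| Lipschitz, $C^2$ near $x_0$, and $a'(x_0)b(x_0)\ne0$ | $\gtrsim\varrho+h^2$ | 2.9 |
| Smooth and elliptic, with drift of order $k$ (assumption 2.2) | $\lesssim\varrho+h^{1+1/k}$ | 2.6 |
| Examples of each even order $k$ | $\asymp\varrho+h^{1+1/k}$ | 2.10 |
| $a\equiv1/3$, generic constant $b$, Gaussian variables | $\asymp h$ | 2.11 |

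Hence the regime $\varrho\sqrt N$ does occur, although for no equation satisfying assumption 2.2. The first lower bound covers the geometric Brownian motion used in [6]. For nearly Gaussian variables it persists in the four way difference, and limits the useful levels to $4p/3+O(1)$. For comparison, the model of [6] gives $p-O(1)$ levels without compensation.

The identification of the critical addition, and the technique of integrating a rounding error against a density, come from [6]. We also use discrete versions of three classical ideas: Zvonkin's transformation [15], the potential kernel of a random walk [13], and van der Corput's estimate [14]. For averaging of irregular functions along Euler-Maruyama paths in exact arithmetic, see [4].

Section 2 identifies the effective drift and proves the bounds for a single path. Section 3 treats multilevel Monte Carlo, and section 4 concludes.

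## 2 Compensated solutions of stochastic differential equations

### 2.1 The scheme and its random variables

Let $R$ denote rounding to nearest, with ties to even, in binary arithmetic with $p$ significand bits and an unbounded exponent range. We write $\oplus$, $\ominus$, and $\otimes$ for the rounded operations. On a binade $\pm[2^j,2^{j+1})$ the floating point numbers have spacing $q(w):=2^{j+1}\varrho$. There $R$ coincides with $r_q$, which rounds to the nearest multiple of $q=q(w)$, with ties to even multiples.

Throughout, $a$ and $b$ are Lipschitz, the time interval is $[0,1]$, $N=2^l$, and $x_0$ is a fixed representable number.

**Assumption 2.1.** The variables $Z_n$ are independent copies of a variable $Z$ with an even density $f$ of bounded variation. For every $r$ we have $\int\langle z\rangle^r|\mathrm df(z)|<\infty$, where $\langle z\rangle:=1+|z|$.

This assumption is always in force. It admits Gaussian variables and the piecewise linear approximations used in [6]. Put $\nu^2:=\mathbb E(Z^2)$ and $\mathcal F_n:=\sigma(Z_0,\dots,Z_{n-1})$. As in the analysis of [6], $Z_n$ is real valued, and the first rounding which involves it is that of its product with the diffusion coefficient.

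The scheme in exact arithmetic is
$$\widetilde X_{n+1}=\widetilde X_n+\delta a(\widetilde X_n)+\sqrt\delta\,b(\widetilde X_n)Z_n,\qquad \widetilde X_0=x_0.$$
The compensated scheme of [6] starts from $\overline X_0=x_0$ and $c_0=0$, and computes
$$A_n=R(a(\overline X_n))\,\delta,\qquad s_n=R(b(\overline X_n))\otimes R(\sqrt\delta),\qquad B_n=R(s_nZ_n),$$
$$y_n=(A_n\oplus B_n)\ominus c_n,\qquad \overline X_{n+1}=\overline X_n\oplus y_n,\qquad c_{n+1}=(\overline X_{n+1}\ominus\overline X_n)\ominus y_n .$$
Our subject is the rounding error $\Delta:=\overline X_N-\widetilde X_N$.

Unless stated otherwise, results hold for $N\ge N_0$ and $h\le h_0$. These thresholds, and the constants in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $a$, $b$, $f$, and $x_0$. For random variables, $\xi=\mathcal O(t)$ means $\|\xi\|_r\le C_rt$ for every finite $r$, uniformly in any time indices, and $o(t)$ is understood likewise. We often use
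$$\varrho=h\sqrt\delta,\qquad \varrho\sqrt\delta=h\delta,\qquad \varrho^2=h^2\delta .$$
In particular, by Burkholder's inequality, a sum of at most $N$ martingale differences of size $\mathcal O(h\delta)$ is $\mathcal O(\varrho)$.

We need two standard facts.

- As $N\to\infty$, the path $\widetilde X$ converges in law to the solution $X$ of $\mathrm dX=a\,\mathrm dt+\nu b\,\mathrm dW$ [11].
- Suppose $D_{n+1}=(1+\delta\alpha_n+\sqrt\delta\beta_nZ_n)D_n+F_{n+1}-F_n$ and $D_0=F_0=0$, where $\alpha$, $\beta$, and $F$ are adapted and $\alpha$ and $\beta$ are bounded. For $r\ge2$, the Burkholder and Grönwall inequalities give $\max_n\|D_n\|_r\lesssim\max_n\|F_n\|_r$. The same holds with the maxima inside the norms. We call this the *stability estimate*.

Introduce the corrected value $Y_n:=\overline X_n-c_n$ and its error $E_n:=Y_n-\widetilde X_n$. Define the local errors and their sums by
$$e_n:=Y_{n+1}-Y_n-\delta a(\overline X_n)-\sqrt\delta\,b(\overline X_n)Z_n,\qquad S_n:=\sum_{j<n}e_j .$$

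**Lemma 2.1.** *For all $N$ with $h\le1$ we have $\overline X_n=\mathcal O(1)$, $c_n=\mathcal O(\varrho)$, $y_n=\mathcal O(\sqrt\delta)$, and $e_n=\mathcal O(h\delta)$. There are bounded adapted $\alpha_n$ and $\beta_n$ such that*
$$E_{n+1}=(1+\delta\alpha_n+\sqrt\delta\beta_nZ_n)E_n+F_{n+1}-F_n,\qquad \max_n|F_n-S_n|=\mathcal O(\varrho).\tag{1}$$
*Moreover, $\max_n(|E_n|+|c_n|)=\mathcal O(h)$.*

*Proof.* Write $Y_{n+1}=\overline X_n+y_n+d_n$. Dekker's theorem [5] states that $c_{n+1}=\overline X_{n+1}-\overline X_n-y_n$ exactly when $|\overline X_n|\ge|y_n|$. Using $|R(w)-w|\le\varrho|w|$ in the other case, we obtain
$$|d_n|\lesssim\varrho|y_n|\,\mathbb 1_{\{|\overline X_n|<|y_n|\}},\qquad |c_{n+1}|\lesssim\varrho(|\overline X_n|+|y_n|).\tag{2}$$
Both $|y_n|$ and $|e_n|/\varrho$ are $O(\sqrt\delta\langle\overline X_n\rangle\langle Z_n\rangle+|c_n|)$. Hence
$$\|c_{n+1}\|_r\le C_r\varrho(1+\|Y_n\|_r+\|c_n\|_r).$$
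If $C_r\varrho\le1/2$, then $\|c_n\|_r\lesssim\varrho(1+\max_{j<n}\|Y_j\|_r)$, and the Burkholder and Grönwall inequalities bound $\|Y_n\|_r$. Otherwise $N\le\varrho^{-2}$ is bounded and the moment bounds are immediate. The first four claims follow.

For (1), take the difference quotients of $a$ and $b$ between $Y_n$ and $\widetilde X_n$, and use $\overline X_n-Y_n=\mathcal O(\varrho)$. The last claim follows from the stability estimate and $\max_n|c_n|\le(\sum_nc_n^2)^{1/2}$. ∎

### 2.2 The bias of a single increment

Let $\sigma(u):=r_1(u)-u$, except that $\sigma:=0$ at half integers. This sawtooth is odd and has period one. Put $\sigma_q(v):=q\sigma(v/q)$ and
$$\Gamma(s,v):=\mathbb E\big(\sigma_{q(sZ)}(v)\big),\qquad \Theta(s,v):=\mathbb E\big(q(sZ)\,\mathbb 1_{\{v/q(sZ)\in\mathbb Z+1/2\}}\big).$$

**Lemma 2.2.** *Let $s>0$, $v_1,v_2\in\mathbb R$, and $v=|v_1|+|v_2|$. Put $y=R(R(R(sZ)+v_1)+v_2)$. Then*
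$$\mathbb E(y)=v_1+v_2+\Gamma(s,v_1)+\Gamma(s,v_2)+O\big(\Theta(s,v_1)+\varrho v+\varrho^2s\big).\tag{3}$$
*For every power of two $Q$,*
$$|\mathbb E(\sigma(y/Q))|\lesssim (v+Q)/s.\tag{4}$$

*Proof.* Regard $y$ as a function of $w=sZ$, whose density we call $f_s$. We always have $|y-w-v_1-v_2|\lesssim\varrho(|w|+v)$.

For a binade $I=\pm[2^j,2^{j+1})$ with spacing $q$, let $m_I$ be the supremum plus the variation of $f_s$ on $I$. Assumption 2.1 gives $m_I\lesssim s^{-1}\langle2^j/s\rangle^{-3}$, so that
$$\sum_Iq\,m_I\lesssim\varrho,\qquad\sum_Iq^2m_I\lesssim\varrho^2s .$$
If a function has an antiderivative bounded by $\eta$ on a subinterval of $I$, then integration by parts bounds its integral against $f_s$ there by $O(\eta m_I)$.

Call $I$ *regular* if $2^j\ge8v$. The *core* of a regular binade consists of its points further than $v+2q$ from both ends. On the core all three roundings take place in $I$, so
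$$y=T(w):=r_q(r_q(r_q(w)+v_1)+v_2),\qquad T(w+2q)=T(w)+2q .$$

To prove (3), consider
$$y-w-v_1-v_2-\sigma_{q(w)}(v_1)-\sigma_{q(w)}(v_2).$$
This is $O(\varrho v)$ outside the regular binades, and $O(q)$ on each regular binade. The parts of the regular binades outside their cores contribute $O(\sum_Iq(v+q)m_I)=O(\varrho v+\varrho^2s)$.

On a core the function is $2q$-periodic, and we compute its mean over a period. The first rounding error has mean zero, and $r_q(w)$ is equally often an even and an odd multiple of $q$. Suppose $v_1/q$ is not a half integer. Then the second rounding error equals $\sigma_q(v_1)$, and the parities remain balanced. The third rounding error therefore has mean $\sigma_q(v_2)$, even when $v_2/q$ is a half integer. So the periodic function has mean zero. If $v_1/q$ is a half integer, its mean is $O(q)$. The cores thus contribute $O(\Theta(s,v_1)+\sum_Iq^2m_I)$, which proves (3).

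For (4), the irregular binades have total probability $O(v/s)$. On a regular binade with $q\ge2Q$ we have $|y|\ge2^{j-1}$, so $y$ is a multiple of $Q$ and $\sigma(y/Q)=0$. The regular binades with $q\le Q$ form at most two intervals. On these write
$$\sigma(y/Q)=\sigma((w+v_1+v_2)/Q)+\chi(w).$$
The first term contributes $O(Q/s)$, by integration by parts.

Within one such binade, $\chi=O(q/Q)$ except within $O(q)$ of a jump of the first term. So the integral of $|\chi|$ over a subinterval of length $\ell$ is $O(q(1+\ell/Q))$. The part outside the core therefore contributes $O(q(1+v/Q)/s)$.

On the core, $\chi$ is $2Q$-periodic with mean zero. Indeed, $T$ maps Lebesgue measure to a $2q$-periodic measure on $q\mathbb Z$. Every such measure is symmetric about zero, while $\sigma$ is odd. Hence $\chi$ has an antiderivative of size $O(q)$ on the core, which contributes $O(q/s)$. Summing over the powers of two $q\le Q$ proves (4). ∎

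### 2.3 The effective drift

In this subsection we suppose in addition that $0<\inf b\le\sup b<\infty$. Sums over $q$ run over all integer powers of two. Define
$$w_q(x):=\mathbb P\Big(\frac q{2h}\le b(x)|Z|<\frac qh\Big),\qquad \varphi(x):=\sum_qw_q(x)\,\sigma_q(a(x)).\tag{5}$$
Since $\delta$ is a power of two, $\Gamma(\sqrt\delta\, b(x),\delta a(x))=\delta\varphi(x)$. Apart from ties, $a+\varphi$ is the expected result of rounding $a$ to the floating point grid at $\sqrt N\,bZ$.

Put $M(\lambda):=\lambda/(1+\lambda)^5$ and $M_q:=M(q/h)$. As $f$ is bounded and rapidly decreasing, both $w_q$ and its Lipschitz constant, as a function of $b$ or of $x$, are $O(M_q)$. Also
$$\sum_qM_q\,q^t\lesssim h^t\qquad(0\le t\le3).$$
It follows that $|\varphi|\lesssim h$. It also follows that $|\Gamma(s,v)-\Gamma(s',v)|\lesssim\varrho|s-s'|$ whenever $s,s'\asymp\sqrt\delta$.

Two kinds of position are exceptional: those near zero, and those where the drift is near a tie. For a sufficiently large constant $C_0$ we account for them by $\omega:=\omega_0+\omega_1$, where
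$$\omega_0(x):=h\langle x/\sqrt\delta\rangle^{-2},\qquad \omega_1(x):=\sum_qM_q\,q\,\mathbb 1_{\{\operatorname{dist}(a(x),\,q(\mathbb Z+1/2))\le C_0\varrho\langle x\rangle\}} .$$
Note that $0\le\omega\lesssim h$.

For a kernel $\mu$ write $K_\mu g(x):=\int g(x+\sqrt\delta\,b(x)z)\mu(z)\,\mathrm dz$. If $\mu$ is integrable and $\int\langle z\rangle|\mathrm d\mu(z)|<\infty$, then translation and dilation of $\mu$ are locally Lipschitz in $L^1$. So for $s,s'\asymp\sqrt\delta$,
$$\Big|\int\big(g(x+sz)-g(x'+s'z)\big)\mu(z)\,\mathrm dz\Big|\lesssim\|g\|_\infty\frac{|x-x'|+|s-s'|}{\sqrt\delta}.\tag{6}$$

**Lemma 2.3.** *For $0\le m\le n\le N$,*
$$S_n-S_m=\delta\sum_{j=m}^{n-1}K_f\varphi(\overline X_j)+O\Big(\delta\sum_{j=m}^{n-1}K_f\omega(\overline X_j)\Big)+\mathcal O\big(\varrho+(n-m)\delta h^2\big).$$

*Proof.* Let $\theta_j:=\mathbb E(e_j\mid\mathcal F_j)=\mathcal O(h\delta)$, running the scheme one extra step to define $\theta_N$. Removing two sums of martingale differences and shifting the index gives
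$$S_n-S_m=\sum_{j=m}^{n-1}\mathbb E(\theta_{j+1}\mid\mathcal F_j)+\mathcal O(\varrho).$$
It therefore suffices to show that
$$\mathbb E(\theta_{j+1}\mid\mathcal F_j)=\delta K_f\varphi(\overline X_j)+O(\delta K_f\omega(\overline X_j))+\mathcal O(\delta(\varrho+h^2)).\tag{7}$$

*Positions near zero.* Let $Z'$ be an independent copy of $Z$, and let
$$\mathcal B_j:=\{|\overline X_j|<2|y_j|+4s_j|Z'|\}.$$
Set $y_{-1}:=0$. If $|y_{j-1}|\le1$, then (2) gives $|c_j|\lesssim\varrho\langle\overline X_j\rangle$, and hence $|y_j|\le C\sqrt\delta\langle Z_j\rangle+|\overline X_j|/4$. On $\mathcal B_j$ this forces $|\overline X_j|+|y_j|\lesssim\sqrt\delta(\langle Z_j\rangle+|Z'|)$. The indicator of $|y_{j-1}|>1$ is at most $|y_{j-1}|=\mathcal O(\sqrt\delta)$. Markov's inequality now gives
$$\varrho\,\mathbb E\big((|y_j|+s_j|Z'|)\mathbb 1_{\mathcal B_j}\mid\mathcal F_j\big)\lesssim\delta\omega_0(\overline X_j)+\mathcal O(\delta\varrho).\tag{8}$$

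We have $Y_{j+1}-Y_j=y_j+c_j+d_j$. Apply (3) with $v_1=A_j$ and $v_2=-c_j$, and bound $d_j$ by (2) and (8). This gives
$$\theta_j=\Gamma(s_j,A_j)+\Gamma(s_j,-c_j)+O\big(\Theta(s_j,A_j)+\delta\omega_0(\overline X_j)\big)+\mathcal O(\delta(\varrho+h^2)).\tag{9}$$
We use (9) at step $j+1$ and condition on $\mathcal F_j$.

*The drift.* Put $\xi:=\overline X_j+\delta a(\overline X_j)+\sqrt\delta\,b(\overline X_j)Z_j$, and consider the event
$$|y_{j-1}|+\sqrt\delta|Z_j|+\sqrt\delta|\overline X_j|\le1 .$$
The indicator of its complement is $\mathcal O(\sqrt\delta)$. On the event, $|\overline X_{j+1}-\xi|\lesssim\varrho\langle\xi\rangle$, and so
$$|A_{j+1}/\delta-a(\xi)|\le C_0\varrho\langle\xi\rangle,\qquad |s_{j+1}/\sqrt\delta-b(\xi)|\lesssim\varrho\langle\xi\rangle .$$
This fixes $C_0$. The function $\sigma_q$ has slope $-1$ between its jumps, and $\omega_0$ has Lipschitz constant $O(h/\sqrt\delta)$. Therefore
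$$|\Gamma(s_{j+1},A_{j+1})-\delta\varphi(\xi)|+\Theta(s_{j+1},A_{j+1})+\delta\omega_0(\overline X_{j+1})\lesssim\delta\omega(\xi)+\mathcal O(\delta(\varrho+h^2)).$$
Off the event we have used only that the left side is $O(h\delta)$. For $g=\varphi$ and $g=\omega$, (6) gives $\mathbb E(g(\xi)\mid\mathcal F_j)=K_fg(\overline X_j)+\mathcal O(\varrho)$. These terms thus produce the right side of (7).

*The compensation.* Since $s_{j+1}-s_j=\mathcal O(\delta)$, we may replace $\Gamma(s_{j+1},-c_{j+1})$ by $\Gamma(s_j,-c_{j+1})$ at a cost of $\mathcal O(\delta\varrho)$. With $Q:=q(s_jZ')\le2\varrho s_j|Z'|$, the conditional mean of the latter is $\mathbb E(\sigma_Q(-c_{j+1})\mid\mathcal F_j)$.

Outside $\mathcal B_j$, both $\overline X_j$ and $\overline X_{j+1}$ have modulus at least $Q/\varrho$, so both are multiples of $Q$. There we also have $d_j=0$, and hence $-c_{j+1}\equiv y_j \pmod Q$. By (4),
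$$|\mathbb E(\sigma_Q(y_j)\mid\mathcal F_j)|\lesssim\varrho(|A_j|+|c_j|+\varrho s_j)=\mathcal O(\delta(\varrho+h^2)).$$
The correction from $\mathcal B_j$ is bounded by (8). Finally, $\omega_0\lesssim K_f\omega_0$, because $\langle u+z\rangle\le\langle u\rangle\langle z\rangle$. This proves (7). ∎

The function $\varphi$ is discontinuous, and may oscillate many times over the length of one step. We therefore need an Itô formula which asks only for a bounded second derivative. Define
$$I_{m,n}(U):=U(Y_n)-U(Y_m)-\sum_{j=m}^{n-1}U'(Y_j)(Y_{j+1}-Y_j).$$
Burkholder's inequality and Taylor's theorem respectively give
$$|U'(x)|\le t\langle x\rangle^2\ \Longrightarrow\ I_{m,n}(U)=\mathcal O(t),\qquad |U''|\le t\ \Longrightarrow\ I_{m,n}(U)=\mathcal O((n-m)\delta t).\tag{10}$$

**Lemma 2.4.** *Let $g$ be measurable with $|g|\lesssim h$. Let $U'$ be absolutely continuous with $U''=2g/(\nu b)^2$. Then*
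$$\delta\sum_{j=m}^{n-1}K_fg(\overline X_j)=I_{m,n}(U)+\mathcal O\big(\varrho+(n-m)\delta h^2\big).$$

*Proof.* Let $\kappa(z):=2\nu^{-2}\,\mathbb E((Z-|z|)_+)$, which is a probability density. Taylor's formula gives
$$\mathbb E\big(U(x+sZ)-U(x)-U'(x)sZ\big)=\tfrac12\nu^2s^2\int U''(x+sz)\kappa(z)\,\mathrm dz .$$
Take $x=Y_j$ and $s=\sqrt\delta\,b(\overline X_j)$. We have $Y_{j+1}-Y_j=sZ_j+\mathcal O(\delta)$ and $Y_j-\overline X_j=\mathcal O(\varrho)$. Using (6) and the Lipschitz continuity of $b$, we find
$$\mathbb E(I_{j,j+1}(U)\mid\mathcal F_j)=\delta K_\kappa g(\overline X_j)+\mathcal O(\delta(\varrho+h^2)).$$
As $I_{j,j+1}(U)=\mathcal O(h\delta)$, the lemma holds with $\kappa$ in place of $f$.

To exchange the kernels we solve $\mu-\mu*f=f-\kappa$. Since $\hat\kappa(u)=2(1-\hat f(u))/(\nu u)^2$, a solution is $\mu=f+\mu_1$, where
$$\hat\mu_1(u)=\frac{\hat f(u)^2}{1-\hat f(u)}-\frac2{\nu^2u^2}.$$
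The function $\hat f$ is smooth and even, is less than one for $u\neq 0$, and satisfies $1-\hat f(u)=\nu^2u^2/2+O(u^4)$. So $\hat\mu_1$ is smooth on $\mathbb R$.

By assumption 2.1, $\hat f$ and all its derivatives are $O(1/|u|)$. Hence $\hat\mu_1$ and all its derivatives are $O(\langle u\rangle^{-2})$. Plancherel's theorem puts $\mu_1$ and $\mu_1'$ in $L^2$ with every polynomial weight, so (6) applies to $\mu$.

We have $\overline X_{j+1}=\overline X_j+sZ_j+\mathcal O(\delta+\varrho)$ and $\sqrt\delta\,b(\overline X_{j+1})=s+\mathcal O(\delta)$. Thus (6) gives
$$(K_f-K_\kappa)g(\overline X_j)=K_\mu g(\overline X_j)-\mathbb E\big(K_\mu g(\overline X_{j+1})\mid\mathcal F_j\big)+\mathcal O(\varrho+h^2).$$
Multiply by $\delta$ and sum. The first two terms on the right give a telescoping sum and martingale differences of size $O(h\delta)$, which total $\mathcal O(\varrho)$. ∎

### 2.4 An upper bound

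**Assumption 2.2 (drift of order $k$).** The coefficient $b\in C^2$ is positive, and $b$, $1/b$, $b'$, and $b''$ are bounded. The drift $a\in C^{k+1}$ has $a'$ and $a''$ bounded, and $\liminf_{|x|\to\infty}|a'(x)|>0$. At every point at least one of $a',\dots,a^{(k)}$ is non zero.

An Ornstein-Uhlenbeck process, for example, has $k=1$.

**Lemma 2.5.** *Let assumption 2.2 hold. Let $W$ be Lipschitz with $|W|+|W'|\le1$, and let $|\chi|\le1$ have an antiderivative bounded by $\eta$. Consider the integral of $W(t)\chi(a(t))$ over a subinterval of $[-|x|,|x|]$. It is $O(\eta^{1/k}\langle x\rangle)$. If the subinterval is at distance at least $\varsigma\in(0,1]$ from the zeros of $a'$, it is $O(\eta(\varsigma^{1-k}+\langle x\rangle))$.*

*Proof.* The function $a'$ has finitely many zeros, each of multiplicity at most $k-1$, and it is monotone on each side of each zero in a small neighbourhood. On a subinterval of the second kind, the supremum and variation of $W/a'$ are therefore $O(\varsigma^{1-k}+\langle x\rangle)$. Integration by parts gives the second claim.

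The first claim is trivial if $\eta\ge1$. Otherwise take $\varsigma=\eta^{1/k}$, and use $|\chi|\le1$ within distance $\varsigma$ of the zeros. ∎

**Theorem 2.6.** *Under assumptions 2.1 and 2.2, both $E_n$ and $\Delta$ are $\mathcal O(\varrho+h^{1+1/k})$. Moreover, if $U'$ is absolutely continuous and $U''=2\varphi/(\nu b)^2+O(h^2)$, then*
$$S_n-S_m=I_{m,n}(U)+\mathcal O\big(\varrho+h\varrho^{1/k}+(n-m)\delta h^2\big).\tag{11}$$

*Proof.* Fix $x$ and put $\eta=C_0\varrho\langle x\rangle$. The indicator of being within $\eta$ of $q(\mathbb Z+1/2)$ is periodic with mean at most $2\eta/q$. After its mean is subtracted, it has an antiderivative bounded by $2\eta$. By lemma 2.5 and $\int\omega_0=2\varrho$,
$$\Big|\int_0^x\omega\Big|\lesssim\varrho+\sum_qM_q\,q\,(\eta/q+\eta^{1/k})\langle x\rangle\lesssim(\varrho+h\varrho^{1/k})\langle x\rangle^2 .$$
Now apply lemma 2.4 to both sums in lemma 2.3. Together with (10), this proves (11).

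Next take $U'(x)=\int_0^x2\varphi/(\nu b)^2$. Lemma 2.5 with $\chi=\sigma(\cdot/q)$ gives
$$|U'(x)|\lesssim\sum_qM_q\,q^{1+1/k}\langle x\rangle\lesssim h^{1+1/k}\langle x\rangle.$$
As $\varrho\le h\le1$, (10) and (11) give $S_n=\mathcal O(\varrho+h^{1+1/k})$. The stability estimate applied to (1) bounds $E_n$, and $\Delta=E_N+c_N$. ∎

### 2.5 Lower bounds

A multilevel correction removes any bias, so where possible we bound the variance of $\Delta$ from below. We begin with the error of representing the result.

**Lemma 2.7.** *If $b(x_0)\ne0$, then $\mathbb V(\Delta)\gtrsim\varrho^2$.*

*Proof.* Choose two disjoint closed intervals inside an interval about $x_0$ on which $b\ne0$. By convergence in law, each contains $\widetilde X_{N-1}$ with probability $\gtrsim1$. For any constant $y$, one of their translates by $y$ is at distance $\gtrsim1$ from zero.

Condition on a value of $\widetilde X_{N-1}$ in that interval. Then $\widetilde X_N+y$ has density $O(\delta^{-1/2})$. With probability at least $1/2$ it lies in an interval of length $O(\sqrt\delta)$, on which floating point numbers are spaced $\gtrsim\varrho$ apart. Since $\varrho\le\sqrt\delta$, there is a constant $c>0$ such that, with probability at least $1/4$, it is further than $c\varrho$ from all of them. As $\overline X_N$ is a floating point number, $\|\Delta-y\|_2\gtrsim\varrho$. ∎

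Let $P(u):=\frac1{24}-\frac12\operatorname{dist}(u,\mathbb Z)^2$, the periodic antiderivative of $\sigma$ with mean zero. The next lemma shows that contributions from different binades cannot cancel.

**Lemma 2.8.** *Fix $C\ge1$, and consider all functions*
$$\Psi(t)=\sum_\lambda u_\lambda\lambda^2P\big((\vartheta+\beta t)/\lambda\big),$$
*where $\lambda$ runs over $2^{\mathbb Z}$ or over $\sqrt2\cdot2^{\mathbb Z}$, and*
$$\vartheta\in\mathbb R,\qquad C^{-1}\le|\beta|\le C,\qquad |u_\lambda|\le CM(\lambda),\qquad \sum_\lambda|u_\lambda|\ge C^{-1}.$$
*If $T_n$ converges in law to a non degenerate Gaussian variable, then $\liminf_n\inf_\Psi\mathbb V(\Psi(T_n))>0$.*

*Proof.* These functions are uniformly bounded and uniformly Lipschitz. Given a sequence of them, pass to a subsequence with a common index set along which $\beta$, each $u_\lambda$, and each phase $\vartheta_\lambda:=\vartheta/\lambda\bmod1$ converge. By dominated convergence, the functions converge locally uniformly to
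$$\Psi_\infty(t)=\sum_\lambda u_\lambda\lambda^2P(\vartheta_\lambda+\beta t/\lambda),$$
and some limiting $u_\lambda$ is non zero.

The relation $\vartheta_\lambda\equiv2\vartheta_{2\lambda}\pmod1$ passes to the limit. So for each $t$, at most one of the arguments $\vartheta_\lambda+\beta t/\lambda$ is a half integer. The differentiated series converges uniformly, and hence $\Psi_\infty'$ has a jump. Thus $\Psi_\infty$ is continuous and not constant, and it has positive variance under the Gaussian law. The variances along the subsequence converge to this value. ∎

**Theorem 2.9.** *Let assumption 2.1 hold. Suppose $a$ and $b$ are Lipschitz, are $C^2$ near $x_0$, and satisfy $a'(x_0)b(x_0)\ne0$. Then*
$$\mathbb V(\Delta)^{1/2}\gtrsim\varrho+N\varrho^2 .$$
*In particular, under assumption 2.2 with $k=1$ we have $\|\Delta\|_2\asymp\mathbb V(\Delta)^{1/2}\asymp\varrho+N\varrho^2$.*

*Proof.* By lemma 2.7, it suffices to show that $\liminf h^{-4}\mathbb V(\Delta)>0$ along every sequence with $h\to0$ and $N\varrho\to\infty$. Along such a sequence $\varrho=o(h^2)$ and $\sqrt\delta=o(h)$.

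*Step 1: localisation.* By symmetry we may assume $b(x_0)>0$. Modify the coefficients outside a small open interval $J\ni x_0$ so that assumption 2.2 holds with $k=1$. Let $\mathcal G$ be the event that $\overline X$ and $\widetilde X$ remain in $J$. The modification changes neither this event nor the paths on it. It is therefore enough to bound $\inf_y\|(\Delta-y)\mathbb 1_{\mathcal G}\|_2$ from below for the modified coefficients, which we use from now on.

Theorem 2.6 shows that $E_n$ and $\Delta$ are $\mathcal O(h^2)$. Convergence in law and lemma 2.1 give $\mathbb P(\mathcal G)\gtrsim1$. Hence the minimising constant $y=\mathbb E(\Delta\mid\mathcal G)$ is $O(h^2)$.

*Step 2: the martingale part of the error.* Put
$$\psi(x):=\frac{2}{\nu^2b(x)^2a'(x)}\sum_qw_q(x)\,q^2P(a(x)/q),\qquad U(x):=\int_0^x\psi .$$
Then $|\psi|\lesssim h^2$ and $\psi'=2\varphi/(\nu b)^2+O(h^2)$. Lemma 2.5 gives $|U(x)|\lesssim h^3\langle x\rangle$. We also have
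$$b(\overline X_j)-b(\widetilde X_j)=b'(Y_j)E_j+o(h^2),\qquad a(\overline X_j)-a(\widetilde X_j)=\mathcal O(h^2).$$
So (11) yields
$$E_n-E_m=\sqrt\delta\sum_{j=m}^{n-1}\zeta_jZ_j+\mathcal O((n-m)\delta h^2)+o(h^2),\tag{12}$$
where $\zeta_j:=b'(Y_j)E_j-b(Y_j)\psi(Y_j)=\mathcal O(h^2)$.

*Step 3: the integrand is not small.* Let $i=j-\lceil h^2/\delta\rceil\ge0$ and $T:=h^{-1}\sqrt\delta\sum_{t=i}^{j-1}Z_t$. The variable $T$ is independent of $\mathcal F_i$. Its law converges to that of a Gaussian with variance $\nu^2$, because $h^2/\delta\to\infty$.

We have $Y_j-Y_i=hb(Y_i)T+\mathcal O(h^2)$, and (12) gives $E_j-E_i=o(h^2)$. Freezing the Lipschitz coefficients at $Y_i$ gives
$$\zeta_j=b'(Y_i)E_i-h^2\Psi(T)+o(h^2).\tag{13}$$
Here $\Psi$ is as in lemma 2.8, with $\lambda=q/h$ and the $\mathcal F_i$-measurable parameters
$$\vartheta=\frac{a(Y_i)}h,\qquad\beta=a'(Y_i)b(Y_i),\qquad u_\lambda=\frac{2w_{\lambda h}(Y_i)}{\nu^2\beta}.$$
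The lemma applies because $\sum_qw_q=1$. Conditioning on $\mathcal F_i$, we obtain a constant $c>0$ such that
$$\mathbb E(\zeta_j^2\mathbb 1_G)\ge(c\,\mathbb P(G)-o(1))h^4\qquad\text{for all }G\in\mathcal F_i.\tag{14}$$

*Step 4: a short final interval.* Fix a small $\tau>0$, and let $m$ be an even integer within one of $(1-\tau)N$. Let $G$ be the event that $\widetilde X$ stays, up to step $m$, in a fixed interval about $x_0$ whose closure lies in $J$. Then $\mathbb P(G)\gtrsim1$ uniformly in $\tau$. An eighth moment maximal inequality and lemma 2.1 give $\mathbb P(G\setminus\mathcal G)\lesssim\tau^4+o(1)$.

Take $n=N$ in (12). The martingale there is orthogonal to $(E_m-y)\mathbb 1_G$, and (14) applies to all but $o(N)$ of its terms. Thus, with constants independent of $\tau$,
$$\begin{aligned}\|(\Delta-y)\mathbb 1_{\mathcal G}\|_2&\ge\|(\Delta-y)\mathbb 1_G\|_2-\|\Delta-y\|_4\,\mathbb P(G\setminus\mathcal G)^{1/4}\\&\ge(c\sqrt\tau-C\tau-o(1))h^2 .\end{aligned}$$
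Choosing $\tau$ small proves the lower bound. The final claim follows from theorem 2.6. ∎

Near a critical point of the drift the sawtooth oscillates slowly. The error then accumulates in proportion to the local time of the path at that point.

**Theorem 2.10.** *Let assumptions 2.1 and 2.2 hold with $k$ even. Suppose $a$ has exactly one critical point $x_*$, with $x_*\ne x_0$, and that $a(x)\sim\alpha(x-x_*)^k$ as $x\to x_*$ for some $\alpha\ne0$. Then*
$$\|\Delta\|_2\asymp\mathbb V(\Delta)^{1/2}\asymp\varrho+(\varrho\sqrt N)^{1+1/k}.$$

An example is $a(x)=x^k(1+x^2)^{-(k-1)/2}$ with $x_0=1$ and any $b$ allowed by assumption 2.2. For $k=2$ its error is of order $\varrho+\varrho^{3/2}N^{3/4}$.

*Proof.* Put $H:=h^{1+1/k}$. By theorem 2.6 and lemma 2.7, it suffices to show that $\liminf H^{-2}\mathbb V(\Delta)>0$ when $N\to\infty$, $h\to0$, and $\varrho=o(H)$. The remainder in (11) is then $o(H)$, since $h\varrho^{1/k}=H\delta^{1/(2k)}$ and $k>1$.

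Take $U''=2\varphi/(\nu b)^2$ with $U(x_*)=U'(x_*)=0$. Writing $W_q:=2w_q/(\nu b)^2$, we have
$$U'(x)=\sum_q\int_{x_*}^xW_q(t)\,\sigma_q(a(t))\,\mathrm dt .$$
By lemma 2.5, the term with index $q$ is $O(M_qq^{1+1/k}\langle x\rangle)$. So the terms with $q/h\notin[1/K,K]$ total $O(H\langle x\rangle/K)$.

Fix $\eta>0$ and let $|x-x_*|\ge\eta$. Split each remaining integral at $|t-x_*|=Tq^{1/k}$, for a large constant $T$. By lemma 2.5 the outer part is $O(M_q(q^{1+1/k}T^{1-k}+q^2\langle x\rangle))$. In the inner part substitute $t=x_*+q^{1/k}u$. Bounded convergence shows that it equals
$$\operatorname{sgn}(x-x_*)\,W_q(x_*)\,q^{1+1/k}\int_0^T\sigma(\alpha u^k)\,\mathrm du+o(H).$$
The limit of the last integral as $T\to\infty$ is non zero. Indeed, substitution and integration by parts give
$$z_k:=\int_0^\infty\sigma(u^k)\,\mathrm du=-\frac{k-1}{2k^2}\int_0^\infty\operatorname{dist}(v,\mathbb Z)^2\,v^{1/k-2}\,\mathrm dv<0 .$$
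Letting $T$ and $K$ grow, we obtain, uniformly for $|x-x_*|\ge\eta$,
$$U'(x)=\gamma\operatorname{sgn}(x-x_*)+o(H)\langle x\rangle,\qquad\gamma:=\operatorname{sgn}(\alpha)|\alpha|^{-1/k}z_k\sum_qW_q(x_*)q^{1+1/k}.$$
The terms of the last sum are non negative, and (5) gives $|\gamma|\asymp H$.

Define $L_n:=I_{0,n}(|\cdot-x_*|)$, using $\operatorname{sgn}(\cdot-x_*)$ as the derivative. By convexity, $L_n$ is non decreasing. Near $x_*$ we have $U'=O(H)$. By convergence in law, $\limsup\delta\sum_j\mathbb P(|Y_j-x_*|\le\eta)$ tends to zero with $\eta$. Applying the Burkholder and Hölder inequalities to $I_{0,n}(U-\gamma|\cdot-x_*|)$, and then using (11), gives
$$\max_n\|S_n-\gamma L_n\|_2=o(H).$$
By (1) and the stability estimate, $\|\Delta-\gamma\Lambda_N\|_2=o(H)$, where
$$\Lambda_{n+1}=(1+\delta\alpha_n+\sqrt\delta\beta_nZ_n)\Lambda_n+L_{n+1}-L_n,\qquad\Lambda_0=0 .$$

It remains to show that $\mathbb V(\Lambda_N)\gtrsim1$. With probability $\gtrsim1$ the path $Y$ stays strictly on one side of $x_*$, and then $\Lambda_N=0$.

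On the other hand, the predictable weights $\Pi_n:=\prod_{j<n}(1+\delta\alpha_j)^{-1}$ satisfy $\Pi_n\asymp1$, and
$$\mathbb E(\Pi_N\Lambda_N)=\mathbb E\Big(\sum_n\Pi_{n+1}(L_{n+1}-L_n)\Big)\gtrsim\mathbb E(L_N).$$
Convergence in law and the moment bounds give
$$\mathbb E(L_N)\to\mathbb E\Big(|X_1-x_*|-|x_0-x_*|-\int_0^1\operatorname{sgn}(X_t-x_*)a(X_t)\,\mathrm dt\Big).$$
By Tanaka's formula this is the expected local time of $X$ at $x_*$, which is positive by ellipticity. Thus $\mathbb E|\Lambda_N|\gtrsim1$ and $\mathbb P(\Lambda_N=0)\gtrsim1$. Together these bound the variance from below. ∎

Finally, the bound $\mathcal O(h)$ of lemma 2.1 is attained. This answers the question raised in [6].

**Theorem 2.11.** *Let $Z$ be standard Gaussian and $a\equiv1/3$. For every constant $b>0$ outside a countable set, $\|\Delta\|_2\asymp\varrho\sqrt N$.*

*Proof.* Here $E_N=S_N$ and $\varphi$ is constant. The distance from $1/3$ to $q(\mathbb Z+1/2)$ is at least $q/6$, so $\omega_1(x)\lesssim\varrho\langle x\rangle$. Use lemma 2.3, treating $\omega_0$ by lemma 2.4 and (10). This gives $\Delta=\varphi+\mathcal O(\varrho+h^2)$.

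For $q=2^{-j}\le1$ we have $\sigma_q(1/3)=-(-1)^jq/3$. Hence
$$|\varphi|=\tfrac23\varrho\,|F(\sqrt N\,b)|+O(h^2),\qquad F(t):=\mathbb E\big((-2)^{\lfloor\log_2(t|Z|)\rfloor}\big).$$
Since $F(2t)=-2F(t)$, we have $|\varphi|\asymp h$ whenever $F(b)F(\sqrt2\,b)\ne0$.

The series $F(t)=\sum_j(-2)^j\,\mathbb P(2^j\le t|Z|<2^{j+1})$ extends analytically to $|\arg t|<\pi/4$. Put $z=1+\mathrm i\pi/\log2$, so that $2^z=-2$. Then
$$\int_1^2F(t)t^{-z-1}\,\mathrm dt=\frac3{2z}\,\mathbb E(|Z|^z).$$
This is non zero, because $\mathbb E(|Z|^z)$ is $2^{z/2}\pi^{-1/2}$ times Euler's gamma function at $(z+1)/2$. So $F$ is not identically zero, and it has at most countably many zeros. ∎

## 3 Multilevel Monte Carlo

In the nested framework of [6, 7], level $l$ uses a fine path with $N=2^l$ steps and a coarse path with $N/2$ steps. We mark coarse quantities with a superscript $\mathrm c$. The coarse path is driven by $Z^{\mathrm c}_i=(Z_{2i}+Z_{2i+1})/\sqrt2$. We take these variables to be formed exactly, so that they also satisfy assumption 2.1.

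Let $\widehat X$ and $\widehat X^{\mathrm c}$ be the corresponding paths with exact Gaussian variables and exact arithmetic. The variances of the two and four way differences are
$$\hat v_l:=\mathbb V\big(\widehat X_N-\widehat X^{\mathrm c}_{N/2}\big),\qquad V_l:=\mathbb V\big(\widehat X_N-\widehat X^{\mathrm c}_{N/2}-\overline X_N+\overline X^{\mathrm c}_{N/2}\big).$$
A sample of the four way difference costs more than a sample of the two way difference. The nested estimator can therefore save work on level $l$ only if $V_l<\hat v_l$.

Two exact fine steps equal one coarse step, plus a martingale difference of size $\mathcal O(\delta)$ and a term $\mathcal O(\delta^{3/2})$. The stability estimate gives the familiar bound $\max_i|\widetilde X_{2i}-\widetilde X^{\mathrm c}_i|=\mathcal O(\sqrt\delta)$, as in [7], and likewise for $\widehat X$. Consequently, however the exact and approximate variables are coupled,
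$$\hat v_l\lesssim\delta,\qquad V_l^{1/2}=\mathbb V(\Delta-\Delta^{\mathrm c})^{1/2}+O(\sqrt\delta).\tag{15}$$
The next theorem shows that the fine and coarse rounding errors do not cancel.

**Theorem 3.1.** *Let the hypotheses of theorem 2.9 hold. Suppose the distribution function of $Z$ is uniformly within $0.02$ of the standard Gaussian distribution function $\Phi$. Then there is a constant $C$, independent of $p$, such that on every level with $4p/3+C\le l\le2p-C$,*
$$V_l\gtrsim N^2\varrho^4=2^{3l-4p}\,\delta\qquad\text{and}\qquad V_l>\hat v_l .$$

*Proof.* By (15), it suffices to show that $\liminf h^{-4}\,\mathbb V(\Delta-\Delta^{\mathrm c})>0$ whenever $h\to0$ and $N\varrho\to\infty$. We follow the four steps in the proof of theorem 2.9.

In step 1, let $\mathcal G$ also require the two coarse paths to remain in $J$. For the modified coefficients, their maximal distance from $\widetilde X$ tends to zero in probability. So the estimates of $\mathbb P(\mathcal G)$ and $\mathbb P(G\setminus\mathcal G)$ are unchanged.

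In step 2, subtract the coarse version of (12) from the fine one. We have $\sqrt{2\delta}\,Z_i^{\mathrm c}=\sqrt\delta(Z_{2i}+Z_{2i+1})$. Hence, for even $m$ and $n$, (12) holds for $E_n-E^{\mathrm c}_{n/2}$ with the adapted integrand $\zeta_j-\zeta^{\mathrm c}_{\lfloor j/2\rfloor}$.

In step 3, we have $Y_j-Y^{\mathrm c}_{\lfloor j/2\rfloor}=\mathcal O(\sqrt\delta+h^2)=o(h)$, and $\psi^{\mathrm c}$ has Lipschitz constant $O(h)$. So $\psi^{\mathrm c}$ may be evaluated at $Y_j$ at a cost of $o(h^2)$. Then (13) holds for the new integrand, with $E_i-E^{\mathrm c}_{\lfloor i/2\rfloor}$ in place of $E_i$ and $w_q-w_q^{\mathrm c}$ in place of $w_q$. Here, for an independent copy $Z'$ of $Z$,
$$w_q^{\mathrm c}(x)=\mathbb P\Big(\frac q{2h}\le b(x)\frac{|Z+Z'|}2<\frac qh\Big).$$

To apply lemma 2.8 we need $\sum_q|w_q-w^{\mathrm c}_q|\gtrsim1$. Choose a power of two $q_0$ with $t:=q_0/(2hb(x))\in[1/2,1]$. The distribution function of $Z+Z'$ is within $0.04$ of its Gaussian counterpart. Hence
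$$\sum_{q\ge q_0}(w_q-w_q^{\mathrm c})=\mathbb P(|Z|\ge t)-\mathbb P(|Z+Z'|\ge2t)\ge2\big(\Phi(\sqrt2\,t)-\Phi(t)\big)-0.12 .$$
The function $2(\Phi(\sqrt2\,t)-\Phi(t))$ is unimodal, and exceeds $0.13$ at both $t=1/2$ and $t=1$. The sum is therefore at least $0.01$, and (14) follows for the new integrand.

Step 4 now applies to $\Delta-\Delta^{\mathrm c}$ without change. ∎

The factor $4/3$ is attained, and critical points of the drift reduce it.

**Corollary 3.2.** *Let assumption 2.2 hold, and drive all paths by the same exact Gaussian variables. Let $l^*$ be the first level $l\ge1$ with $V_l>2^{-l}$. Then, as $p\to\infty$,*
$$l^*\ge\frac{2k+2}{2k+1}\,p-O(1).$$
*Equality holds up to $O(1)$ when $k=1$, and for the equations of theorem 2.10.*

*Proof.* Write $\Delta_l$ for the rounding error with $2^l$ steps, all levels being driven by one Brownian path. Then $V_l=\mathbb V(\Delta_l-\Delta_{l-1})$. Put $l_k:=(2k+2)p/(2k+1)$ and $H_l:=(2^{l/2}\varrho)^{1+1/k}$, so that
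$$2^{l/2}H_l=2^{(l-l_k)(2k+1)/(2k)} .$$
Theorem 2.6, with lemma 2.1 for the finitely many levels below its range, gives $V_l^{1/2}\lesssim\varrho+H_l$. This proves the lower bound on $l^*$. For $k=1$, equality follows from theorem 3.1.

For the equations of theorem 2.10, take $l=\lceil l_k\rceil+t$ with $t$ a fixed positive integer. Choose a sufficiently large integer $m$, independent of $t$. For all large $p$,
$$\mathbb V(\Delta_l-\Delta_{l-m})^{1/2}\ge cH_l-C(\varrho+2^{-m/2}H_l)\ge cH_l/2 .$$
If $l^*>l$, telescoping bounds the left side by $O(2^{(m-l)/2})$. This is impossible once $t$ is large enough. ∎

These limits come from the addition $A_n\oplus B_n$, and a more accurate accumulator alone does not remove them. Suppose we set $Y_{n+1}=Y_n+(A_n\oplus B_n)$ exactly, with $\overline X_n=R(Y_n)$. Then all the proofs above apply with $y_n=A_n\oplus B_n$ and $c_n=\overline X_n-Y_n$, and with the terms $d_n$ and $\Gamma(s_n,-c_n)$ absent. Avoiding that addition does remove the limits.

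**Proposition 3.3.** *Let $a$ and $b$ be Lipschitz and let assumption 2.1 hold. Suppose $Y_{n+1}=Y_n+A_n+B_n$ is accumulated exactly, with $\overline X_n=R(Y_n)$ and with $A_n$ and $B_n$ computed as before. Then $\Delta=\mathcal O(\varrho)$ for all $N$. With exact Gaussian variables, $l^*\ge2p-O(1)$.*

*Proof.* The error in $A_n$ is $O(\varrho\delta\langle Y_n\rangle)$. The error in $B_n$ is $O(\varrho\sqrt\delta\langle Y_n\rangle|Z_n|)$. It is an odd function of $Z_n$, and so it is a martingale difference. The Burkholder and Grönwall inequalities give $Y_n=\mathcal O(1)$, and then $S_n=\mathcal O(\varrho)$. The stability estimate gives $\Delta=\mathcal O(\varrho)$. With exact Gaussian variables it follows that $V_l\lesssim\varrho^2$. ∎

## 4 Conclusions

The error which Kahan compensation leaves in the Euler-Maruyama scheme acts as a rounding of the drift to a grid with spacing of order $\varrho\sqrt N$. Its size is governed by the critical points of the drift. Under assumption 2.2 the error has exact order $\varrho+N\varrho^2$ when there are none, and a critical point of even order $k$ can raise this to $\varrho+(\varrho\sqrt N)^{1+1/k}$. With a constant drift, the order $\varrho\sqrt N$ allowed for in [6] can be attained.

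For nested multilevel Monte Carlo, under the hypotheses of theorem 3.1, the variance reduction is lost by level $4p/3+O(1)$. A quadratic critical point can bring the first failure forward to level $6p/5+O(1)$. Accumulating the drift and diffusion terms exactly, without first adding them to each other, keeps the rounding error below the order $\sqrt\delta$ of the two way difference up to level $2p-O(1)$.

These results are asymptotic and exclude underflow, so they do not predict the number of useful levels observed in half precision. They also do not cover random variables which are rounded before being multiplied by $s_n$. For geometric Brownian motion we have proved the lower bounds only, since its diffusion coefficient falls outside assumption 2.2. We have not shown that theorem 2.6 is sharp for odd $k\ge3$.
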